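# The Limits of Likelihood Stitching for IM Inference in Log-Concave Product Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stitching approximates the contour of a possibilistic inferential model (IM) by ranking sampled parameters by likelihood. Kim and Zhai (2026) improve the sampler with a radial transport that targets the maximum-entropy inner credal (MIC) distribution. We determine how far this can go without training or Monte Carlo error. Our setting is $d$ independent samples of size $n\to\infty$ from a log-concave one-parameter natural exponential family, each with its own parameter.

The smallest uniform contour error over all samplers is asymptotic to $\Phi(k_d\hat v n^{-3/2})-1/2$. Here $k_d\sim\sqrt{d/2}$ is explicit, and $\hat v$, assumed bounded away from zero, measures the slope of the Bartlett factor at the MLE. Every exact radial transport is within a factor two of this optimum and is asymptotically valid when $d=o(n^3)$. Maximizing entropy extends validity to $d=o(n^4)$. Both exponents are sharp for every non-Gaussian family with full support, in its natural parameterization. In particular, the worst-case coverage of the exact MIC-stitched contour then tends to zero when $d/n^4\to\infty$.

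Finally, for smooth positive contours with compact cuts, finitely many critical points and no local minimum, a ranking computed from the MIC distribution alone makes stitching exact.

## 1 Introduction

If the sampler were perfect, how good would a stitched contour be? A possibilistic IM calibrates the likelihood ratio separately at each parameter value, which makes it exactly valid and expensive to compute. Martin (2025a) replaces these calibrations with a single sample of parameters, ranked by likelihood. Kim and Zhai (2026) show that his ellipsoidal sampler can distort plausibilities badly. They propose a radial transport that matches the contour depth and maximizes entropy within each shell, and they assess the resulting approximation by simulation.

Even a perfect sampler leaves an error, because the stitched contour is constant on likelihood level sets and the IM contour usually is not. We compute this error, and its effect on coverage, for $d$ samples of size $n\to\infty$ from a log-concave exponential family. For a non-Gaussian family with full support, in its natural parameterization, the conclusions are as follows.

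| Property of likelihood stitching | Holds if and only if |
|---|---|
| The best sampler recovers the contour, uniformly over parameters and datasets | $d=o(n^3)$ |
| Every exact radial transport is asymptotically valid | $d=o(n^3)$ |
| The exact MIC sampler is asymptotically valid | $d=o(n^4)$ |

The first line is a lower bound for every architecture and training method. The other two give the entropy criterion a frequentist meaning: it gains exactly one power of $n$ over the depth constraint alone.

The closest earlier results are qualitative. Martin (2025b, Theorem 2) and Kim and Zhai (2026, Remark 3) tie exact stitching to the contour being a monotone function of the likelihood. The Bernstein–von Mises theorem of Martin and Williams (2025) justifies stitching to first order in fixed dimension. We know of no earlier quantitative lower bound over all samplers, and of no coverage analysis of MIC stitching in growing dimension.

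Several of our tools are classical. The Bartlett factor and the $n^{-2}$ accuracy of its correction in fixed dimension are developed in Lawley (1956), Barndorff-Nielsen and Cox (1984), and Barndorff-Nielsen and Hall (1988). We use the saddlepoint formula of Daniels (1954), whose uniformity under log-concavity was studied by Jensen (1991). Dimension thresholds for other likelihood approximations appear in Sartori (2003) and He et al. (2021). Our comparison of surface measure with a product measure follows the idea of equivalence of ensembles (Khinchin, 1949). The ranking that makes stitching exact is the eikonal depth of Molina-Fructuoso and Murray (2022).

Section 2 reviews stitching and specifies the models. Section 3 treats accuracy, Section 4 treats validity, and Section 5 considers other rankings. Section 6 concludes, and the proofs are in the Appendix.

## 2 Possibilistic Inferential Model

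### 2.1 The Contour and Its Stitched Approximation

Let $R(z,\theta)$ be the relative likelihood and $W_z(\theta)=-2\log R(z,\theta)$. The IM contour and the stitched contour of a sampler $Q$ are
$$
\pi_z(\theta)=P_\theta\{W_Z(\theta)\ge W_z(\theta)\},\qquad
\rho_{z,Q}(\theta)=Q\{W_z(\Theta)\ge W_z(\theta)\}.
$$
The plausibility of a hypothesis is the supremum of the contour over it. Thus $\|\rho_{z,Q}-\pi_z\|_\infty$ is also the largest plausibility error over all hypotheses. The best achievable error is
$$
\mathcal E(z)=\inf_Q\|\rho_{z,Q}-\pi_z\|_\infty ,
$$
where $Q$ ranges over all probability measures on the parameter space.

A distribution $Q$ is *inner credal* if $\pi_z(\Theta)\sim\mathrm{Unif}(0,1)$ under $Q$. A *radial transport* is a measurable map with $\pi_z\{T(U)\}=1-\|U\|$, where $U$ has independent uniform radius and direction. For $d\ge2$, the laws of $T(U)$ are exactly the inner credal distributions (Kim and Zhai, 2026, Theorem 1).

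The distribution $Q_z^{\rm MIC}$ draws a uniform level $a$, and then a point of $\{\pi_z=a\}$ uniformly with respect to surface area. If $\pi_z$ is locally Lipschitz and this shell has area $A(a)\in(0,\infty)$ for almost every $a$, the coarea formula gives the density
$$
q_z^{\rm MIC}=\|\nabla\pi_z\|/A(\pi_z),\tag{2.1}
$$
as noted in their Remark 2.

### 2.2 Log-Concave Product Models

Let $h$ be a log-concave density on $\mathbb R$, and let $I$ be the open interval on which $\psi(\theta)=\log\int e^{\theta x}h(x)\,dx$ is finite. We observe independent variables
$$
X_{ji}\sim e^{\theta_jx-\psi(\theta_j)}h(x),\qquad j=1,\dots,d,\quad i=1,\dots,n,\tag{2.2}
$$
with $\theta\in I^d$ and $d\ge2$. The MLE $\hat\theta$ exists almost surely, and we consider only datasets at which it does. Examples include gamma shape parameters, after taking logarithms of the data, and the hyperbolic secant family.

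Define the standardized cumulants, the Bartlett factor, and the derivative with respect to Fisher arc length by
$$
\kappa_k=\frac{\psi^{(k)}}{(\psi'')^{k/2}},\qquad
b=\frac{5\kappa_3^2-3\kappa_4}{12},\qquad
D=\frac1{\sqrt{\psi''}}\frac{d}{d\theta}.
$$
For $\theta\in I^d$, put
$$
\bar b(\theta)=\frac1d\sum_jb(\theta_j),\qquad
v(\theta)^2=\frac1d\sum_j\{Db(\theta_j)\}^2,\qquad \hat v=v(\hat\theta).
$$
We write $\phi,\Phi,\bar\Phi$ for the standard normal density, distribution function and survival function. We write $g_d,\bar G_d$ for the $\chi_d^2$ density and survival function.

## 3 The Accuracy of Likelihood Stitching

We first note that the depth constraint leaves at most a factor two to be gained.

**Proposition 1.** *In any model, every inner credal $Q$ satisfies $\|\rho_{z,Q}-\pi_z\|_\infty\le2\mathcal E(z)$.*

To find $\mathcal E(z)$, we need Bartlett's correction uniformly over the parameter space and with explicit dependence on $d$.

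**Proposition 2.** *There is an absolute constant $C$ such that, in model (2.2), for all $n,d,z,\theta$,*
$$
\left|\pi_z(\theta)-\bar G_d\{e^{-\bar b(\theta)/n}W_z(\theta)\}\right|\le C\sqrt d/n^2.
$$

The proofs are in Appendix A.2. On a likelihood level set with $W_z\approx d$, the function $\bar b$ varies by about $\pm\hat v/\sqrt n$. No stitched contour can follow this variation.

**Theorem 1 (The best possible sampler).** *In model (2.2), $\mathcal E(z)\le C\sqrt{d/n^3}$ for an absolute constant $C$. Moreover, fix $v_0>0$. As $n\to\infty$, uniformly over $d\ge2$ and datasets with $\hat v\ge v_0$,*
$$
\mathcal E(z)=\{1+o(1)\}\left\{\Phi\!\left(\frac{k_d\,\hat v}{n^{3/2}}\right)-\frac12\right\},
\qquad
k_d=\frac{(d+1)^{3/2}g_d(d+1)}{\phi(0)\sqrt d}.
$$

The proof is in Appendix A.3. For $d=2$, the formula reads $\mathcal E(z)\sim\{3/(2e)\}^{3/2}\hat v\,n^{-3/2}$. For large $d$, Stirling's formula gives $k_d\sim\sqrt{d/2}$.

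**Remark 1.** When $d/n^3\to\infty$ and $\hat v\ge v_0$, the proof exhibits two parameters with equal likelihood whose exact plausibilities tend to zero and one. Every sampler must reject both or reject neither. A distortion like the one Kim and Zhai (2026, Proposition 1) found for ellipsoids therefore affects every sampler in this regime.

## 4 The Validity of Likelihood Stitching

A contour can be inaccurate somewhere and still be calibrated at the true parameter. Fix $\alpha\in(0,1)$. For a measurable choice $z\mapsto Q_z$, define
$$
\mathrm{Err}(\theta^*)=P_{\theta^*}\{\rho_{Z,Q_Z}(\theta^*)\le\alpha\}.
$$
This is the probability that some true hypothesis is rejected at level $\alpha$. We call the procedure *asymptotically valid* if $\limsup_n\sup_{\theta^*}\mathrm{Err}(\theta^*)\le\alpha$. Both $d$ and $\theta^*$ may vary with $n$.

### 4.1 The Depth Constraint Alone

**Theorem 2.** *Consider model (2.2).*

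*(i) Every choice of inner credal distributions satisfies $|\mathrm{Err}(\theta^*)-\alpha|\le C\sqrt{d/n^3}$, with $C$ absolute.*

*(ii) There is a choice of radial transports with the following property. If $n\to\infty$, $d/n^3\to L\in(0,\infty]$ and $v(\theta^*)\to v_*>0$, then*
$$
\mathrm{Err}(\theta^*)\to\Phi\{\Phi^{-1}(\alpha)+v_*\sqrt{L/2}\}.
$$

The proof is in Appendix A.4. The transports in (ii) put their mass on the side of each shell where the Bartlett factor is small.

### 4.2 Maximum Entropy

Surface area depends on the parameterization. We measure it in the coordinates $\tau_j=\tau(\theta_j)$. We call $\tau$ *admissible* if it is $C^3$, $\tau'>0$, and both $\omega=D\log\tau'$ and $D\omega$ are bounded. The natural, variance-stabilizing and mean parameterizations are admissible, with $\omega=0$, $\kappa_3/2$ and $\kappa_3$. Define the bounded function
$$
\lambda=\frac1{\tau'}\left(\frac{\tau'b'}{\psi''}\right)'=D^2b+\left(\omega-\frac{\kappa_3}2\right)Db.\tag{4.1}
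$$
Expressions of this divergence form are familiar from matching priors (Ghosh and Mukerjee, 1991).

**Theorem 3 (The exact MIC sampler).** *Consider model (2.2) with $d\ge3$, a fixed admissible $\tau$, and $Q_z=Q_z^{\rm MIC}$. Suppose that*
$$
n\to\infty,\qquad d/n^4\to L\in[0,\infty],\qquad \frac1d\sum_j\lambda(\theta_j^*)\to\Lambda,
$$
*with $\Lambda\ne0$ if $L=\infty$. Then*
$$
\mathrm{Err}(\theta^*)\to\Phi\{\Phi^{-1}(\alpha)-\Lambda\sqrt{L/2}\}.
$$
*Consequently, MIC stitching is asymptotically valid if $d=o(n^4)$. If $\lambda$ is negative somewhere, this condition is also necessary, and $\sup_{\theta^*}\mathrm{Err}(\theta^*)\to1$ when $d/n^4\to\infty$.*

The proof is in Appendix A.5. Spreading the mass over the shell cancels the $n^{-1/2}$ displacement of $\bar b$ used in Theorem 2(ii). A displacement of order $n^{-1}$ survives, with coefficient $\Lambda$. The next result shows that it usually has the harmful sign somewhere.

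**Proposition 3.** *Suppose that the log-concave density $h$ is positive on $\mathbb R$ and is not Gaussian.*

*(i) The Bartlett factor is not constant, and in the natural parameterization $\lambda$ is negative somewhere.*

*(ii) If $h$ is also symmetric with negative excess kurtosis, then $\lambda$ is negative somewhere for every admissible $\tau$.*

The proof is in Appendix A.6. The table in the Introduction follows from Theorems 1–3 and part (i), with necessity obtained by taking all coordinates equal.

**Example 1.** Consider gamma samples with unit scale and unknown shapes $\theta_j$, so that $\psi=\log\Gamma$ after shifting the parameter. The log-shape parameterization is admissible: $\omega=-1/(\theta\sqrt{\psi''})$ lies in $[-1,0)$, and $D\omega=\omega^2-\kappa_3\omega/2$. The polygamma expansions give $b\sim-1/(12\theta)$ and $\lambda\sim-1/(6\theta^2)$ as $\theta\to\infty$. So MIC stitching is asymptotically valid exactly when $d=o(n^4)$.

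**Example 2.** The density $h(x)\propto e^{-x^4}$ has kurtosis $\Gamma(5/4)\Gamma(1/4)/\Gamma(3/4)^2\approx2.19$. By Proposition 3(ii), no fixed admissible parameterization moves the threshold beyond $n^4$.

## 5 Changing the Ranking

The bound in Theorem 1 comes from ranking by likelihood. Ranking by $-e^{-\bar b(\theta)/n}W_z(\theta)$ instead gives every inner credal sampler an error of at most $C\sqrt d/n^2$, by Proposition 2 and the proof of Proposition 1. The closed form in Proposition 2 attains this order with no sampler at all.

Under smoothness conditions, the MIC distribution supplies a ranking with no error. Let $Q$ be a distribution on a connected open set $\mathbb T\subseteq\mathbb R^d$, $d\ge2$. Put $q(\theta)=\liminf_{\epsilon\downarrow0}Q\{B(\theta,\epsilon)\}/\mathrm{Vol}\{B(\theta,\epsilon)\}$. We use the eikonal depth in the form
$$
E_Q(\theta)=\sup_{K}\ \inf_\gamma\int_\gamma q\,ds .
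$$
Here $K\subset\mathbb T$ is compact, and $\gamma$ is a Lipschitz curve in $\mathbb T$ from $\theta$ to a point outside $K$.

**Theorem 4 (Exact stitching).** *Suppose that $\pi_z:\mathbb T\to(0,1]$ is $C^1$, has maximum one, and has compact cuts $\{\pi_z\ge a\}$ for $a>0$. Suppose also that it has finitely many critical points and no local minimum. Then, for $Q=Q_z^{\rm MIC}$,*
$$
Q\{E_Q(\Theta)\le E_Q(\theta)\}=\pi_z(\theta)\qquad\text{for all }\theta\in\mathbb T.
$$

The proof is in Appendix A.7. It reads (2.1) as an eikonal equation for a monotone function of the contour. Within this class, which allows several modes, the MIC distribution determines the contour without any use of the likelihood.

## 6 Concluding Remarks

In log-concave product models, an exact radial transport is within a factor two of the best accuracy available to likelihood stitching. Entropy maximization keeps the procedure valid in the range $n^3\ll d\ll n^4$, where uniform accuracy is generally impossible. Beyond that range, the validity of the exact IM can be lost completely.

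These results concern the targets of training and say nothing about optimization error. The loss of coverage requires a very large dimension, so it does not conflict with the two-dimensional experiments of Kim and Zhai (2026). Our exponents rely on the product structure and on the absence of parameter constraints. Theorem 4 is an identification result: we have not verified its hypotheses for model (2.2), and we make no claim about its computational cost.

## A Proof of Theorems

Constants $C,c>0$, and those implicit in $O(\cdot)$, do not depend on $n,d,z,\theta$. They are absolute unless $\tau$ is involved. We assume that $n$ is large, since the finite-sample bounds are otherwise trivial.

### A.1 Preliminary Expansions

A log-concave density with mean zero and variance one is bounded by one and has uniformly exponential tails (Lovász and Vempala, 2007, Section 5). Hence each $\kappa_k$ is bounded by an absolute constant. Call a polynomial in the $\kappa_k$ a *cumulant polynomial*. Since $D\kappa_k=\kappa_{k+1}-\frac k2\kappa_3\kappa_k$, all $D$-derivatives of a cumulant polynomial are bounded.

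**One coordinate.** For scalars $\eta,\theta\in I$, write $\sigma=\sqrt{\psi''}$ and
$$
\zeta=\zeta(\eta,\theta)=\operatorname{sign}(\theta-\eta)\sqrt{2\{\psi(\theta)-\psi(\eta)-\psi'(\eta)(\theta-\eta)\}},
\qquad s=\int_\eta^\theta\sigma .
$$
Let $\sigma_x$ be the value of $\sigma$ at signed Fisher distance $x$ from $\eta$. Since $D\log\sigma=\kappa_3/2$, we have $\sigma_x/\sigma_{x'}\le e^{C|x-x'|}$. Also,
$$
\theta-\eta=\int_0^s\frac{dx}{\sigma_x},\qquad
\psi'(\theta)-\psi'(\eta)=\int_0^s\sigma_x\,dx,\qquad
\zeta^2=2\int_0^s\!\!\int_0^x\frac{\sigma_{x'}}{\sigma_x}\,dx'dx.\tag{A.1}
$$
As $\theta$ approaches either end of $I$, $|\zeta|\to\infty$, so $s$ ranges over all of $\mathbb R$. The last formula gives $\zeta^2\ge c\min(s^2,|s|)$. Thus $|s|\le C(|\zeta|+\zeta^2)$, and $\zeta$ is a monotone bijection onto $\mathbb R$ in either argument.

Near zero, (A.1) gives $\zeta=s-\kappa_3s^2/12+O(|s|^3)$. Hold either $\eta$ or $\theta$ fixed. By (A.1) and the inverse function theorem, $s$ is a smooth function of $\zeta$ on $|\zeta|\le c$. Each of its derivatives is uniformly bounded, and its Taylor coefficients are cumulant polynomials at the fixed point. The same holds for any cumulant polynomial $f$ evaluated at the moving point. In particular,
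$$
f(\theta)-f(\eta)=Df(\eta)\zeta+\left(\tfrac12D^2f+\tfrac1{12}\kappa_3Df\right)(\eta)\,\zeta^2+O(|\zeta|^3),\tag{A.2}
$$
$$
f(\eta)-f(\theta)=-Df(\theta)\zeta+\left(\tfrac12D^2f-\tfrac1{12}\kappa_3Df\right)(\theta)\,\zeta^2+O(|\zeta|^3).\tag{A.3}
$$
Because $f$ is bounded, these hold for all $\zeta$. So do the shorter versions with remainders $O(|\zeta|)$ and $O(\zeta^2)$.

We also need two Jacobians. By (A.1),
$$
J:=\frac{\zeta}{(\theta-\eta)\sigma(\eta)}=1+\frac{\kappa_3(\theta)}6\zeta+O(\zeta^2),\qquad J\le C(1+|\zeta|),
$$
and $J$ has the same smoothness and Taylor coefficient properties as $s$. For admissible $\tau$,
$$
\tilde J:=\frac{\tau'(\theta)}{\tau'(\eta)}\,\frac{\zeta\,\sigma(\eta)}{\psi'(\theta)-\psi'(\eta)}
=1+\left(\omega-\frac{\kappa_3}3\right)(\eta)\,\zeta+O(\zeta^2e^{C\zeta^2}).\tag{A.4}
$$
The global bounds use three facts: $|\theta-\eta|\sigma(\eta)\ge c\min(1,|s|)$, the same lower bound for $|\psi'(\theta)-\psi'(\eta)|/\sigma(\eta)$, and $\tau'(\theta)/\tau'(\eta)\le e^{C|s|}$.

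**Lemma 1.** *For one sample with parameter $\theta$, the density $p_\theta$ of $r=\sqrt n\,\zeta(\hat\theta,\theta)$ satisfies, for all $r$,*
$$
p_\theta(r)=\phi(r)\left\{1+\sum_{k=1}^5n^{-k/2}P_k(r)+O\!\left(\frac{1+r^6}{n^3}\right)\right\}.
$$
*Each $P_k$ is a polynomial of degree at most $k$ with the parity of $k$, and its coefficients are cumulant polynomials at $\theta$. Moreover, $P_1=\kappa_3r/6$ and $P_2=b(r^2-1)/2$.*

*Proof.* Let $\varphi_\eta$ be the characteristic function of a standardized observation under $\eta$. Its density is unimodal and at most one, so $|\varphi_\eta(t)|\le2/|t|$. The standardized log-concave laws are tight, and their weak limits have bounded densities. Hence $\sup_{|t|\ge t_0}|\varphi_\eta(t)|\le1-c(t_0)$ for each $t_0>0$.

Together with the moment bounds, these facts make the local Edgeworth expansion (Feller, 1971, Section XVI.2) uniform in $\eta$. The standardized sample mean therefore has density
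$$
\phi(0)\{1-b(\eta)/(2n)+a_2(\eta)/n^2+O(n^{-3})\}
$$
at zero, where $a_2$ is a cumulant polynomial.

At $\bar x=\psi'(\eta)$, the density of $\bar X$ under $\theta$ is $e^{-r^2/2}$ times its density under $\eta$. Also $|d\bar x/dr|=J\sigma(\eta)/\sqrt n$. Thus
$$
p_\theta(r)=\phi(r)\,J\,\{1-b(\eta)/(2n)+a_2(\eta)/n^2+O(n^{-3})\}.
$$
For $|\zeta|\le c$, expand in $\zeta=r/\sqrt n$. For $|\zeta|>c$, both $p_\theta/\phi$ and every term of the claimed expansion are $O(\zeta^6)$. This proves the expansion, with $P_2=J_2r^2-b/2$, where $J_2$ is the second Taylor coefficient of $J$. Since $p_\theta$ integrates to one for every $n$, we must have $J_2=b/2$. ∎

Lemma 1 and (A.3) give, for a cumulant polynomial $f$,
$$
\mathbb E_\theta f(\hat\theta)=f(\theta)+\frac1n\left(\tfrac12D^2f-\tfrac14\kappa_3Df\right)(\theta)+O(n^{-3/2}),\qquad
\operatorname{Var}_\theta f(\hat\theta)\le \frac Cn.\tag{A.5}
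$$

**All coordinates.** Fix $z$ and set $r_j=\sqrt n\,\zeta(\hat\theta_j,\theta_j)$. The map $\theta\mapsto r$ is a homeomorphism from $I^d$ onto $\mathbb R^d$, and $W:=W_z(\theta)=\|r\|^2$. By Lemma 1, there is a cumulant polynomial $b_2$ such that
$$
M(\theta):=\mathbb E_\theta W_Z(\theta)=d+\sum_j\left\{\frac{b(\theta_j)}n+\frac{b_2(\theta_j)}{n^2}\right\}+O(d/n^3).\tag{A.6}
$$
Each summand of $W_Z(\theta)$ has variance $2+O(1/n)$ and bounded third moment. The Berry–Esseen theorem gives
$$
\pi_z(\theta)=\bar\Phi\{Y_z(\theta)\}+O(d^{-1/2}+n^{-1}),\qquad
Y_z(\theta)=\frac{W_z(\theta)-M(\theta)}{\sqrt{2d}}.\tag{A.7}
$$
The law of $W_Z(\theta)$ under $P_\theta$ is atomless and weakly continuous in $\theta$, so $\pi_z$ is continuous. By Markov's inequality, it tends to zero as $\|r\|\to\infty$.

Let $\xi$ be the unit vector in the direction of $(Db(\hat\theta_j))_j$, or the first basis vector if $\hat v=0$. Put $\hat b=\bar b(\hat\theta)$ and $M_0=d(1+\hat b/n)$. By (A.2) and (A.6),
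$$
x(\theta):=\frac{\bar b(\theta)-\hat b}n=\frac{\hat v\langle\xi,r\rangle}{n^{3/2}\sqrt d}+O\!\left(\frac W{dn^2}\right),\qquad
|x(\theta)|\le C\min\left\{\frac1n,\frac{\sqrt{W/d}}{n^{3/2}}\right\},\tag{A.8}
$$
$$
M(\theta)-M_0=\frac{\hat v\sqrt d}{n^{3/2}}\langle\xi,r\rangle+O\!\left(\frac{d+W}{n^2}\right).\tag{A.9}
$$

### A.2 Proof of Propositions 1 and 2

For Proposition 1, suppose that some sampler has error $\epsilon$. Its stitched contour is nonincreasing in $W_z$. Hence $W_z(\theta')\ge W_z(\theta)$ implies $\pi_z(\theta')\le\pi_z(\theta)+2\epsilon$. It follows that
$$
\{\pi_z(\Theta)<\pi_z(\theta)-2\epsilon\}\subseteq\{W_z(\Theta)\ge W_z(\theta)\}\subseteq\{\pi_z(\Theta)\le\pi_z(\theta)+2\epsilon\}.
$$
Take probabilities under an inner credal $Q$, and let $\epsilon\downarrow\mathcal E(z)$.

For Proposition 2, let $N_j$ be independent standard normal variables and $b_j=b(\theta_j)$. The odd terms in Lemma 1 do not affect the law of $r_j^2$. So the difference $\mu_j$ between the laws of $r_j^2$ and $e^{b_j/n}N_j^2$ has total mass zero and satisfies $\int(1+w)\,|\mu_j|(dw)\le C/n^2$.

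We replace the summands one at a time. Each summand is the square of a variable with bounded density, so it puts mass at most $1/2$ on every interval of some fixed length $c$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that a sum of $m$ such independent variables puts mass at most $C/\sqrt m$ on every such interval. If $\Sigma$ is the sum of the other $d-1$ terms, one replacement changes a tail probability by
$$
\left|\int P(t-w\le\Sigma<t)\,\mu_j(dw)\right|\le\frac C{\sqrt d\,n^2}.
$$
The total change is at most $C\sqrt d/n^2$.

Now let $S(y)=\bar G_d(de^y)$. Then $-S'(y)=d\,g_d(d)\exp\{-\frac d2(e^y-1-y)\}$, with $d\,g_d(d)\asymp\sqrt d$. Consequently,
$$
(1+e^y)|S'(y)|\le C\sqrt d,\qquad(1+e^y)|S''(y)|\le Cd.\tag{A.10}
$$
The vector $V_j=N_j^2/\|N\|^2$ is Dirichlet and independent of $\|N\|^2$. The variable $B=\sum_jb_jV_j$ has mean $\bar b(\theta)$ and variance at most $C/d$, and $\log\sum_je^{b_j/n}V_j=B/n+O(n^{-2})$. By (A.10) and Taylor's theorem,
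$$
P\Big(\sum_je^{b_j/n}N_j^2\ge de^y\Big)=\mathbb ES(y-B/n)+O(\sqrt d/n^2)=S\{y-\bar b(\theta)/n\}+O(\sqrt d/n^2).
$$
Taking $de^y=W_z(\theta)$ proves the proposition. ∎

### A.3 Proof of Theorem 1

Every stitched contour is constant on the spheres $\|r\|^2=W$. Conversely, any law on $[0,\infty)$ is the law of $W_z(\Theta)$ for some sampler.

Put $y=\log(W/d)-\hat b/n$. Proposition 2 gives $\pi_z=S(y-x)+O(\sqrt d/n^2)$. A sampler with $W_z(\Theta)\sim e^{\hat b/n}\chi_d^2$ has stitched contour $S(y)$. By (A.8) and (A.10), its error is at most $C\sqrt{d/n^3}$. This proves the first assertion.

For the second, we may pass to a subsequence on which $d/n^3$ converges in $[0,\infty]$.

**Case 1: $d/n^3\to0$.** Taylor's theorem, (A.8) and (A.10) give
$$
\pi_z=S(y)+|S'(y)|\frac{\hat v\langle\xi,r\rangle}{n^{3/2}\sqrt d}+O\!\left(\frac{\sqrt d}{n^2}+\frac d{n^3}\right).
$$
The remainder is $o(\sqrt{d/n^3})$. On a sphere, $\langle\xi,r\rangle/\sqrt d$ ranges over a symmetric interval of half-length $e^{y/2}\{1+O(1/n)\}$. Moreover,
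$$
\sup_ye^{y/2}|S'(y)|=d^{-1/2}\sup_tt^{3/2}g_d(t)=\phi(0)k_d\asymp\sqrt d,
$$
with the supremum attained at $t=d+1$. The error of any sampler is at least half the oscillation of $\pi_z$ on the corresponding sphere. This is $\{1+o(1)\}\phi(0)k_d\hat vn^{-3/2}$, and the contour $S(y)$ attains it. Since $k_d\hat vn^{-3/2}\to0$, the claim follows.

**Case 2: $d/n^3$ has a positive limit.** Put $\ell=\hat v\sqrt{d/(2n^3)}\sim k_d\hat vn^{-3/2}$ and $u=(W-M_0)/\sqrt{2d}$. By (A.6) and (A.7), $\pi_z\to1$ uniformly on $W\le d/2$, and $\pi_z\to0$ uniformly on $W\ge2d$. For $W\le2d$, (A.7) and (A.9) give
$$
\pi_z=\bar\Phi\{u-\ell\langle\xi,r\rangle/\sqrt d+o(\ell)\}+o(1).
$$
The points $r=\pm\sqrt{M_0}\,\xi$ have equal likelihood and contour values $\Phi(\pm\ell)+o(1)$. Hence $\mathcal E(z)\ge\Phi(\ell)-1/2-o(1)$.

If $\ell\to\infty$, a sampler with equal atoms at $W=d/2$ and $W=2d$ has error at most $1/2+o(1)$.

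Otherwise $\ell$ is bounded. When $|u|\le d^{1/4}$ we have $\|r\|/\sqrt d\to1$, and when $|u|>d^{1/4}$ the contour is uniformly close to zero or one. Therefore, everywhere,
$$
\bar\Phi(u+\ell)-o(1)\le\pi_z\le\bar\Phi(u-\ell)+o(1).
$$
Choose a sampler under which $u$ is an equal mixture of $N(\ell,1)$ and $N(-\ell,1)$, conditioned on $W\ge0$. Its stitched contour is the average of the two bounds, up to $o(1)$. Half their gap is largest at $u=0$, where it equals $\Phi(\ell)-1/2$. ∎

### A.4 Proof of Theorem 2

Assertion (i) follows from Proposition 1, Theorem 1, and the uniform distribution of $\pi_Z(\theta^*)$.

From now on, $Z\sim P_{\theta^*}$ and $\Theta\mid Z\sim Q_Z$. Convergence in probability refers to this joint law.

**Lemma 2.** *Let $n,d\to\infty$ and let each $Q_z$ be inner credal. If $\{M(\Theta)-M(\theta^*)\}/\sqrt{2d}\to\beta\in[-\infty,\infty]$ in probability, then $\mathrm{Err}(\theta^*)\to\Phi\{\Phi^{-1}(\alpha)-\beta\}$.*

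*Proof.* Both $\pi_Z(\theta^*)$ and, conditionally on $Z$, $\pi_Z(\Theta)$ are uniform. By (A.7), the law of $Y_Z(\theta^*)$ and the conditional law of $Y_Z(\Theta)$ are within $o(1)$ of $N(0,1)$ in Kolmogorov distance, the latter uniformly in $Z$. Thus
$$
\rho_{Z,Q_Z}(\theta^*)=Q_Z\left\{Y_Z(\Theta)+\frac{M(\Theta)-M(\theta^*)}{\sqrt{2d}}\ge Y_Z(\theta^*)\right\}=\Phi\{\beta-Y_Z(\theta^*)\}+o_P(1).
$$
The conclusion follows. ∎

For (ii), follow the ray $r=-t\xi$, $t\ge0$. Let $\theta_z(a)$ be its first point with contour value $a\in(0,1)$. Such a point exists by continuity. Then $T(u)=\theta_z(1-\|u\|)$ is a radial transport.

Under its law, $Y_Z(\Theta)=O_P(1)$, so $W_Z(\Theta)/d\to1$. Applying (A.5) to $f=(Db)^2$ shows that $\hat v\to v_*$ in probability. Hence (A.9) gives
$$
M(\Theta)-M_0=-dn^{-3/2}\{v_*+o_P(1)\}.
$$
By (A.5) and (A.6),
$$
M(\theta^*)-M_0=O_P(d/n^2+\sqrt d\,n^{-3/2})=o_P(dn^{-3/2}).
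$$
Lemma 2 applies with $\beta=-v_*\sqrt{L/2}$. ∎

### A.5 Proof of Theorem 3

We compare the MIC distribution with a product measure. The comparison loses an exponential factor, but the deviations we must exclude have a smaller probability still.

**Step 1: A gradient bound.** Let $c_j=\tau'(\hat\theta_j)/\{\sqrt n\,\sigma(\hat\theta_j)\}$, so that $d\tau_j=c_j\tilde J\,dr_j$. We claim that for $d\ge3$ the contour is locally Lipschitz and, almost everywhere,
$$
|\partial\pi_z/\partial\tau_j|\le C\sqrt n\,c_j^{-1}e^{Cr_j^2/n}.\tag{A.11}
$$

Let $F(\theta,t)=P_\theta\{W_Z(\theta)\ge t\}$. By Lemma 1 and polar coordinates, a sum of two or more squared signed roots has density at most $C$. So $F$ is $C$-Lipschitz in $t$.

Now move $\theta_j$ to $\theta_j'$, at Fisher distance $|s|\le1/n$. By Pinsker's inequality, $P_\theta$ changes by at most $C\sqrt n|s|$ in total variation. The statistic changes by
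$$
n\zeta(\theta_j,\theta_j')^2-2n\{\bar X_j-\psi'(\theta_j)\}(\theta_j'-\theta_j),
$$
whose absolute mean is at most $C\sqrt n|s|$. Condition on sample $j$ and use the bounded density of the sum of the other $d-1\ge2$ terms. This shows that $F$ changes by at most $C\sqrt n|s|$.

Finally, (A.1) gives
$$
|D_jW_z|=2n\,|\psi'(\theta_j)-\psi'(\hat\theta_j)|/\sigma(\theta_j)\le Cne^{Cr_j^2/n},
$$
where $D_j$ is $D$ in coordinate $j$. We also have $\partial/\partial\tau_j=(\sigma/\tau')(\theta_j)D_j$ and $(\sigma/\tau')(\theta_j)\le Ce^{Cr_j^2/n}/(\sqrt n\,c_j)$. This proves (A.11).

The cuts are compact, so the coarea formula shows that $A(a)<\infty$ for almost every $a$. Every coordinate line through $\{\pi_z>a\}$ meets $\{\pi_z=a\}$, and projections do not increase area. Therefore, for each $j$ and $a\in(0,1)$,
$$
A(a)\ge\mathrm{Vol}_{d-1}\big(\text{projection of }\{\pi_z>a\}\text{ along axis }j\big)>0.\tag{A.12}
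$$
In particular, $Q_z^{\rm MIC}$ is well defined and has density (2.1) in the $\tau$ coordinates.

Along any subsequence with $d<n^{5/2}$, the limit in Theorem 3 follows from Theorem 2(i). We therefore assume that $d\ge n^{5/2}$.

**Step 2: Comparison with a product measure.** Set $\Delta=dn^{-6/5}$. Both $\sqrt d$ and $dn^{-3/2}$ are $o(\Delta)$. By (A.6), (A.7) and (A.9), there is a sequence $\epsilon_n\to0$, independent of $z$, such that
$$
\pi_z>1-\epsilon_n\ \text{ on }\{W\le M_0-\Delta\},\qquad
\pi_z<\epsilon_n\ \text{ on }\{W>M_0+\Delta\}.\tag{A.13}
$$

For $t\in[1/2,2]$, let $\nu$ be the product of the probability measures $w_j^{-1}e^{-r_j^2/(2t)}d\tau_j$. By (A.4), the normalizers satisfy $w_j\asymp c_j$, and each $r_j$ has density at most $Ce^{-r_j^2/8}$. Also,
$$
\mathbb E_\nu r_j=\frac t{\sqrt n}\left(\omega-\frac{\kappa_3}3\right)(\hat\theta_j)+O(1/n),\qquad
\mathbb E_\nu r_j^2=t+O(1/n).\tag{A.14}
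$$
By continuity, we can choose $t=1+O(1/n)$ with $\mathbb E_\nu W=M_0-2\Delta$.

The variable $W-r_j^2$ has variance $O(d)=o(\Delta^2)$. So it lies in $[M_0-3\Delta,M_0-\Delta]$ with $\nu$-probability at least $1/2$. For $a\le1-\epsilon_n$, the projection in (A.12) contains $\{W-r_j^2\le M_0-\Delta\}$. Hence, for every $j$,
$$
A(a)\ge A_j:=\tfrac12e^{(M_0-3\Delta)/(2t)}\prod_{k\ne j}w_k.
$$

The levels outside $[\epsilon_n,1-\epsilon_n]$ have MIC probability $2\epsilon_n$. For any Borel set $B$, (2.1), (A.11), (A.13) and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
Q_z^{\rm MIC}(B)
&\le2\epsilon_n+\sum_j\frac1{A_j}\int_{B\cap\{W\le M_0+\Delta\}}\left|\frac{\partial\pi_z}{\partial\tau_j}\right|d\tau\\
&\le2\epsilon_n+C\sqrt n\,e^{2\Delta/t}\sum_j\frac{w_j}{c_j}\,\mathbb E_\nu\big[e^{Cr_j^2/n}\mathbf 1_B\big]\\
&\le2\epsilon_n+e^{5\Delta}\nu(B)^{1/2}.
\end{aligned}\tag{A.15}
$$
The scales $c_j$ have cancelled, so this bound is uniform over all datasets.

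**Step 3: The remaining displacement.** Let $f$ be a cumulant polynomial. By (A.2) and (A.14),
$$
\mathbb E_\nu f(\theta_j)=f(\hat\theta_j)+\frac1nf_1(\hat\theta_j)+O(n^{-3/2}),\qquad
f_1=\tfrac12D^2f+\left(\omega-\tfrac14\kappa_3\right)Df.
$$
Under $\nu$, the variables $f(\theta_j)-f(\hat\theta_j)$ are independent and bounded in absolute value by $C|r_j|/\sqrt n$. After centering, they are sub-Gaussian with variance proxy $C/n$. Therefore
$$
\nu\left\{\Big|\sum_j\{f(\theta_j)-\mathbb E_\nu f(\theta_j)\}\Big|>dn^{-21/20}\right\}\le2\exp(-c\,dn^{-11/10}).
$$
Since $\Delta=o(dn^{-11/10})$, (A.15) shows that this event has MIC probability $o(1)$, uniformly in $z$. Thus
$$
\sum_jf(\Theta_j)=\sum_jf(\hat\theta_j)+\frac1n\sum_jf_1(\hat\theta_j)+o_P(d/n).
$$

Both $f_1$ and $Df_1$ are bounded, so $\mathbb E|f_1(\hat\theta_j)-f_1(\theta_j^*)|\le Cn^{-1/2}$. Apply (A.5) to the first sum on the right, noting that $\sqrt{d/n}=o(d/n)$. We obtain
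$$
\sum_j\{f(\Theta_j)-f(\theta_j^*)\}=\frac1n\sum_j\left\{D^2f+\left(\omega-\frac{\kappa_3}2\right)Df\right\}(\theta_j^*)+o_P(d/n).
$$
Using this for $f=b$ and $f=b_2$ in (A.6) gives
$$
M(\Theta)-M(\theta^*)=\frac d{n^2}\{\Lambda+o_P(1)\}.
$$
Lemma 2, with $\beta=\Lambda\sqrt{L/2}$, proves the stated limit.

Since $\lambda$ is bounded, every sequence $\theta^*$ has a subsequence on which $d^{-1}\sum_j\lambda(\theta_j^*)$ converges. This gives asymptotic validity when $d=o(n^4)$. For the remaining assertions, take every coordinate equal to a point where $\lambda<0$, and pass to a subsequence with $L>0$. ∎

### A.6 Proof of Proposition 3

Since $h>0$, the mean $\mu=\psi'$ ranges over $\mathbb R$. Write $\psi''=y(\mu)^3$, and use dots for derivatives in $\mu$. Direct differentiation gives
$$
\kappa_3^2=9y\dot y^2,\qquad b=-\tfrac34y^2\ddot y.
$$
If $b$ is a nonnegative constant, then $y$ is positive and concave on $\mathbb R$. It is therefore constant, and the family is Gaussian. If $b$ is a negative constant, then $y$ is strictly convex. In that case $y\dot y^2$ is unbounded, which contradicts the bound on $\kappa_3$. So $b$ is not constant.

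A bounded nonconstant function on $\mathbb R$ is not convex, so $\ddot b<0$ somewhere. In the natural parameterization, $\lambda=\psi''\ddot b$. This proves (i).

For (ii), $b$ is an even function of $\theta$, with $b(0)=-\kappa_4(0)/4>0$. It cannot be positive everywhere, because $y$ would then be positive and strictly concave on $\mathbb R$. Thus $b'(\theta_1)<0<b'(-\theta_1)$ for some $\theta_1>0$. The function $\tau'b'/\psi''$ passes from positive to negative, so (4.1) is negative somewhere. ∎

### A.7 Proof of Theorem 4

Write $\pi=\pi_z$, and let $F$ be its finite set of critical values. By the implicit function theorem, $A(a)$ is finite and continuous on $(0,1)\setminus F$. The projection argument in (A.12) bounds it away from zero on every interval $(0,a_1]$ with $a_1<1$. Hence
$$
G(a)=\int_0^a\frac{dt}{A(t)}
$$
is finite, continuous and strictly increasing on $[0,1)$. By (2.1),
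$$
q=\|\nabla(G\circ\pi)\|\quad\text{on }\{\pi\notin F\},
$$
and $q$ is locally bounded on $\{\pi<1\}$. Let $\delta(x,x')$ be the infimum of $\int_\gamma q\,ds$ over curves from $x$ to $x'$.

We first bound the depth from below. A curve joining levels $a<a'$ crosses every closed subinterval of $[a,a']\setminus F$. By the chain rule, each crossing costs at least the corresponding increment of $G$. Summing over disjoint subintervals and exhausting $[a,a']\setminus F$ shows that the curve costs at least $G(a')-G(a)$. Taking $K=\{\pi\ge a\}$ and letting $a\downarrow0$ gives $E_Q\ge G\circ\pi$.

For the reverse inequality, fix $\theta$ with $\pi(\theta)<1$, and consider
$$
B=\{x:\pi(x)\le\pi(\theta),\ \delta(\theta,x)\le G(\pi(\theta))-G(\pi(x))\}.
$$
This set contains $\theta$, and it is closed in $\mathbb T$ because $q$ is locally bounded on $\{\pi<1\}$. Suppose that $\inf_B\pi>0$. Then $B$ is compact, and $\pi$ attains its minimum over $B$ at some point $x$.

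Choose $a\in(0,\pi(x))$ such that $[a,\pi(x))$ avoids $F$. Since $x$ is not a local minimum, there are points $x_k\to x$ with $a<\pi(x_k)<\pi(x)$. From $x_k$, follow a solution of $\dot\gamma=-\nabla\pi/\|\nabla\pi\|^2$, which exists by Peano's theorem. It stays in a compact set free of critical points and reaches a point $y_k$ of level $a$, at cost exactly $G(\pi(x_k))-G(a)$.

Any limit point $y$ of the $y_k$ satisfies $\delta(x,y)\le G(\pi(x))-G(a)$. So $y\in B$, which contradicts the choice of $x$.

Thus $\inf_B\pi=0$, and $B$ leaves every compact set. It follows that $E_Q=G\circ\pi$ on $\{\pi<1\}$, a set of full $Q$-probability. Since $\pi(\Theta)$ is uniform, the theorem holds at every point of this set. At a point with $\pi(\theta)=1$, the lower bound gives $E_Q(\theta)\ge G(1)\ge E_Q(\Theta)$ almost surely, so both sides equal one. ∎
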